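# How Far the ODE Method Extends under Markovian Noise: A Critical Exponent, Strong Mixing, and Eligibility Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Borkar–Meyn theorem deduces the stability of stochastic approximation from a scaling limit of the *mean* update. Liu, Chen, and Zhang (2025) extended it to Markov chains that merely obey a law of large numbers, assuming in addition that every *sampled* update has a scaling limit. We determine how far this extra assumption can be weakened. With learning rates $B/n$ and mean Lipschitz constant $\bar L$, it suffices that the noise at radius $c$ averages out within $c^{\vartheta}$ steps, where $\vartheta B\bar L<1$. The constant $1$ is optimal. In dimension at least two, the assumption can be deleted for a given ergodic chain if and only if the lazy version of the chain is strongly mixing. It cannot be deleted for the eligibility trace chains of reinforcement learning. On every nondegenerate trace chain, we construct an update with mean $-x$ that satisfies all their other assumptions and diverges from every initial point along every sample path.

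## 1 Introduction

Stochastic approximation seeks a zero of a function $h(x)=\mathbb E[H(x,Y)]$ through the recursion
$$
x_{n+1}=x_n+\alpha(n)H(x_n,Y_{n+1}),\qquad x_0\in\mathbb R^d. \tag{1}
$$
The ODE method describes the limit points of (1) once the iterates are known to be *stable*, meaning that $\sup_n\|x_n\|<\infty$ almost surely. For $c\ge1$, put
$$
H_c(x,y)=H(cx,y)/c,\qquad h_c(x)=h(cx)/c .
$$
For independent noise, Borkar and Meyn (2000) proved stability when $h_c$ tends to a limit $h_\infty$ whose ODE is globally asymptotically stable. This criterion concerns only the mean update.

Two extensions keep this criterion under Markovian noise. Borkar et al. (2025) assume a geometric drift condition. Liu, Chen, and Zhang (2025) assume only a law of large numbers, which allows them to treat off-policy learning with eligibility traces. Their Assumption 3, however, is a quantitative form of a new condition on the samples:
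$$
\lim_{c\to\infty}H_c(x,y)\ \text{ exists for all } x,y. \tag{SL}
$$
They use it to interchange a limit in time with a limit in scale. One may hope that it is only a convenience, so that the original criterion and a law of large numbers together imply stability.

*We show that this is false, and we identify both the chains for which (SL) can be deleted and the exponent up to which it can be relaxed.*

The obstruction is that the time needed to average $H(x,Y_n)$ may grow with $\|x\|$. The iterates can then stay ahead of the averaging forever. Our positive result finds a sequence of radii at which averaging happens before the iterates can arrive, and shows that one such radius confines them. Our counterexamples push the iterates in a direction that has mean zero at every radius but stays nearly constant until they have passed.

## 2 Main Results

All norms are Euclidean.

**Assumption 1.** The Markov chain $\{Y_n\}_{n\ge1}$ has kernel $P$ and an invariant probability measure $\nu$, under which it is ergodic.

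Unless another initial condition is named, $Y_1\sim\nu$. We write $\mathbb Ef=\int f\,d\nu$.

**Assumption 2.** The learning rates are positive and nonincreasing, $\sum_n\alpha(n)=\infty$, and $B=\limsup_n n\alpha(n)<\infty$.

**Assumption 3.** The function $H$ is measurable and
$$\|H(x,y)-H(x',y)\|\le L(y)\|x-x'\|,$$
where $\bar L=\mathbb EL<\infty$. Moreover, $\mathbb E\|H(0,\cdot)\|<\infty$.

**Assumption 4.** The functions $h_c$ converge to some $h_\infty$ uniformly on compact sets, and the origin is globally asymptotically stable for $\dot x=h_\infty(x)$.

The following quantities take the place of (SL). The averaging error at radius $c$ is
$$
D_m(c)=\sup_{\|x\|\le1}\Big\|\frac1m\sum_{i=1}^m\big(H_c(x,Y_i)-h_c(x)\big)\Big\|. \tag{2}
$$
The *averaging time* and the *averaging exponent* are
$$
\tau(c,\epsilon)=\min\{m\ge1:\mathbb ED_m(c)\le\epsilon\},\qquad
\vartheta=\sup_{\epsilon>0}\ \liminf_{c\to\infty}\frac{\log\tau(c,\epsilon)}{\log c}. \tag{3}
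$$
Section 4.1 shows that $\tau$ is always finite and that (SL) forces $\vartheta=0$.

**Theorem 1.** *Let Assumptions 1–4 hold. If $\vartheta<\infty$ and $\vartheta B\bar L<1$, then almost surely $\sup_n\|x_n\|<\infty$ for every $x_0$.*

Section 4 gives the proof, which uses stationarity and ergodicity but not the Markov property.

The constant $1$ is optimal, even for the chain
$$Y_{n+1}=Y_n/3+b_{n+1}$$
with independent fair bits $b_n$. Its state space is the Cantor set $\mathcal C=\{\sum_{j\ge0}y_j3^{-j}:y_j\in\{0,1\}\}$. This chain is the on-policy eligibility trace of a two-state problem.

**Theorem 2.** *Let $d\ge2$, let $B,B',L,\delta>0$, and let $\alpha(n)=B/(n+B')$. For the chain on $\mathcal C$, there is an $H$ satisfying Assumptions 3 and 4 with*
$$
L(y)\equiv L,\qquad h(x)=-\ell x\ \text{ for some }\ell>0,\qquad \vartheta BL\le1+\delta,
$$
*such that, from $x_0=0$ and along every path of the chain,*
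$$
\liminf_{n\to\infty}\frac{\log\|x_n\|}{\log n}\ge\frac{BL}{1+\delta}.
$$

We next characterize the chains that need no condition on $\vartheta$. A kernel $Q$ preserving $\nu$ is *strongly mixing* (Rosenblatt, 1956) if
$$
\sup_{A,A'}\Big|\int_AQ^n(y,A')\,\nu(dy)-\nu(A)\nu(A')\Big|\to0 .
$$
For $q\in(0,1/2)$, and with $\inf\emptyset=\infty$, define
$$
\Phi(q)=\inf\{\Pr(Y_1\in A,\ Y_2\notin A):q\le\nu(A)\le1-q\}. \tag{4}
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold and fix $d\ge2$. The following are equivalent.*

1. *The iterates are stable for every $x_0$ and every $H$ satisfying Assumptions 3 and 4.*
2. *The lazy kernel $(I+P)/2$ is strongly mixing.*
3. *$\Phi(q)>0$ for every $q\in(0,1/2)$.*

*If these conditions fail, then for every Lipschitz $h:\mathbb R^d\to\mathbb R^d$ and every $\delta>0$ there is an $H$ with mean $h$, constant $L(y)$, and bounded $H(0,y)$, such that*
$$\Pr\big(\|x_n\|\to\infty\text{ for every }x_0\big)\ge1-\delta .$$

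Section 5 proves Theorems 2 and 3.

**Remark 1.** The last statement allows an arbitrary Lipschitz $h$. On a chain that violates condition 2, no criterion based only on the mean update can therefore guarantee stability.

**Remark 2.** The conditions hold if $P$ is strongly mixing at any rate. They also hold for every positive Harris chain, periodic or not. For such chains, stability holds from every initial state (Section 5.3).

## 3 Related Work

**Stability with Markovian noise.** The closest work is Liu, Chen, and Zhang (2025). Their sample-level scaling limit is retained in the two-timescale extension of Mahadevan et al. (2026). Ramaswamy and Bhatnagar (2019) also work with limits of the sampled updates, and require stability of a differential inclusion built from them.

Borkar et al. (2025) need only $h_\infty$, but assume geometric ergodicity and moment bounds tied to a Lyapunov function. Lauand and Meyn (2024) widen the range of learning rates in that setting. For learning rates of order $1/n$, Theorem 3 replaces these hypotheses by first moments and a mixing condition that is also necessary. Our positive results do not cover the slower learning rates allowed in those papers.

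The proof of Lemma 4 combines the rescaling of Borkar and Meyn (2000) with the local averaging of Kushner and Yin (2003).

**Mixing conditions.** The equivalence of conditions 2 and 3 belongs to known theory. Cogburn (1960) and Rosenblatt (1972) studied uniform ergodic averaging and its relation to strong mixing; see Bradley (2005, Section 3.1). Conductance profiles such as (4) are related to mixing through weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022). We include a short proof. The new assertion is the equivalence with condition 1.

**Almost invariant sets.** Andrews (1984) showed that Bernoulli autoregressions, including the chain on $\mathcal C$, need not be strongly mixing. The connection between amenability and almost invariant sets is classical (Schmidt, 1981), as is the use of Gaussian signs to produce such sets (Connes and Weiss, 1980). Lemma 10 adapts these ideas to obtain Lipschitz functions that change slowly along every path of a trace chain.

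## 4 Proof of Theorem 1

Section 4.1 finds radii at which the noise averages out early. Section 4.2 shows that the iterates cannot cross them. Throughout,
$$
W(y)=1+L(y)+\bar L+\|H(0,y)\|+\|h(0)\|,\qquad w=\mathbb EW,\qquad G_c=H_c-h_c .
$$
For $c\ge1$, both $H_c(\cdot,y)$ and $G_c(\cdot,y)$ are $W(y)$-Lipschitz and are bounded by $W(y)$ on the unit ball.

### 4.1 Radii with Early Averaging

Write $\bar f_m=m^{-1}\sum_{i\le m}f(Y_i)$.

**Lemma 1.** *For each $\epsilon>0$, there are a finite subset $\mathcal N$ of the unit ball and a number $M$ such that, for all $c\ge1$ and $m\ge1$,*
$$
\mathbb ED_m(c)\le\epsilon+\sum_f\mathbb E|\bar f_m-\mathbb Ef| .
$$
*Here $f$ ranges over the $d|\mathcal N|$ coordinates of $H_c(x,\cdot)$, $x\in\mathcal N$, clipped to $[-M,M]$.*

*Proof.* Restricting (2) to an $\epsilon/(2w)$-net $\mathcal N$ changes its expectation by at most $\epsilon/2$. Bound the remaining maximum by a sum over points and coordinates. Clipping changes each expected summand by at most $2\mathbb E(W-M)_+$, which tends to zero as $M\to\infty$. ∎

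By the $L^1$ ergodic theorem, $\tau(c,\epsilon)$ is therefore finite. Under (SL), each of these finitely many functions converges in $L^1(\nu)$ as $c\to\infty$. Hence $\tau(c,\epsilon)$ stays bounded as $c\to\infty$, and $\vartheta=0$.

Fix $\beta>\vartheta$ with $\beta B\bar L<1$.

**Lemma 2.** *There is a deterministic sequence $c_k\to\infty$ such that almost every path has the following properties.*

- **(R1)** *The averages of $L(Y_i)$ and $\|H(0,Y_i)\|$ converge to their expectations.*
- **(R2)** *$\sup_{n\ge c_k^\beta}D_n(c_k)\to0$ as $k\to\infty$.*

Appendix B.1 contains the proof. We call such a path *regular*. The rest of the argument is deterministic.

### 4.2 Confinement and Completing the Proof

**Lemma 3.** *On a regular path, $\limsup_n\log(1+\|x_n\|)/\log n\le B\bar L$ for every $x_0$.*

**Lemma 4.** *There is a constant $R>1$ such that, on a regular path, the following holds for all large $k$. If $n\ge c_k^\beta$ and $\|x_n\|\le c_k/R$, then there is an $n'>n$ with*
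$$\max_{n\le i\le n'}\|x_i\|\le c_k,\qquad\|x_{n'}\|\le c_k/R .$$

These are proved in Appendices B.2 and B.3.

Fix a regular path and $x_0$, and let $n_k=\lceil c_k^\beta\rceil$. Since $\beta B\bar L<1$, Lemma 3 gives $\|x_{n_k}\|=o(c_k)$. Choose one $k$ so large that $\|x_{n_k}\|\le c_k/R$ and Lemma 4 applies. Repeated use of that lemma gives $\|x_n\|\le c_k$ for all $n\ge n_k$. This proves Theorem 1. ∎

## 5 Proofs of Theorems 2 and 3

### 5.1 An Escape Mechanism

All our counterexamples have the same form. Let $h$ be $\ell$-Lipschitz with $\|h(0)\|\le\ell$. Let $v:[0,\infty)\times\mathcal Y\to\mathbb R^d$ be measurable and satisfy, for some $a,\kappa>0$,
$$
\mathbb Ev(u,\cdot)=0,\qquad a\le\|v(u,y)\|\le1,\qquad\|v(u,y)-v(u',y)\|\le\kappa|u-u'|. \tag{5}
$$
Define
$$
H(x,y)=h(x)+K(1+\|x\|)\,v\big(\log(1+\|x\|),y\big). \tag{6}
$$
Then $H$ has mean $h$, has Lipschitz constant at most $\ell+K(1+\kappa)$ in $x$, and satisfies $\|H(x,y)\|\le(K+\ell)(1+\|x\|)$.

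Given $0<p<Ka^2-\ell$, we always take $\kappa$ small enough that
$$
K(a^2-\kappa)-\ell-\kappa(K+\ell)\big(1+\alpha(0)(K+\ell)\big)\ge p. \tag{7}
$$
For $n\ge1$, put $u_n=\sum_{i=1}^{n-1}\log(1+p\alpha(i))$. Then $u_1=0$ and $u_n\to\infty$.

**Lemma 5.** *Suppose a path satisfies*
$$
\|v(u,Y_{n+1})-v(u,Y_1)\|\le\kappa\qquad\text{for all }n\ge1,\ u\ge u_n. \tag{8}
$$
*If $x_0=0$ or $p\alpha(0)\ge1$, then $\log(1+\|x_n\|)\ge u_n$ for all $n\ge1$.*

*Proof.* Put $r_n=1+\|x_n\|$, $v_n=v(\log r_n,Y_1)$, and $V_n=\langle x_n,v_n\rangle$. With $\Delta=x_{n+1}-x_n$,
$$
V_{n+1}-V_n=\langle\Delta,v_n\rangle+\langle x_{n+1},v_{n+1}-v_n\rangle .
$$
Suppose $n=0$ or $\log r_n\ge u_n$. By (5) and (8), the first term is at least $\alpha(n)r_n\big(K(a^2-\kappa)-\ell\big)$. The second has absolute value at most
$$
\kappa r_{n+1}\Big|\log\frac{r_{n+1}}{r_n}\Big|
\le\kappa\max\Big\{1,\frac{r_{n+1}}{r_n}\Big\}\|\Delta\|
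\le\kappa\big(1+\alpha(0)(K+\ell)\big)(K+\ell)\,\alpha(n)r_n .
$$
By (7), $V_{n+1}\ge V_n+p\alpha(n)r_n$.

Since $V_0\ge-\|x_0\|$, either initial hypothesis gives $V_1\ge0$. Since $r_n\ge1+V_n$, induction now yields $r_n\ge1+V_n\ge e^{u_n}$. ∎

We build $v$ on overlapping shells. Put $\Lambda=32/\kappa$ and, for $k\ge0$,
$$
\chi_k(u)=\min\big\{1,(2-2|u/\Lambda-k|)_+\big\},\qquad
N_k=\max\{n\ge1:u_n\le(k+1)\Lambda\}.
$$
For $u\ge0$, these have three properties.

- At most two $\chi_k(u)$ are nonzero. Their indices are consecutive, and one of the values equals $1$.
- $\sum_k|\chi_k'(u)|\le4/\Lambda$ almost everywhere.
- If $\chi_k(u)\ne0$ and $u\ge u_n$, then $n\le N_k$.

Identify a plane in $\mathbb R^d$ with $\mathbb C$, and write $\zeta(t)=e^{\mathrm i\pi t}$. This function is $4$-Lipschitz.

**Lemma 6.** *Let $\eta\in(0,1)$ and $a=(1-\eta)/(1+\eta)$. Suppose measurable functions $g_k:\mathcal Y\to[0,1]$, $k\ge0$, satisfy:*

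- **(P1)** *$|g_k(Y_{n+1})-g_k(Y_n)|\le\kappa/(8N_k)$ along every path.*
- **(P2)** *$|\mathbb E\zeta(g_k+tg_{k+1})|\le\eta$ and $|\mathbb E\zeta(tg_k+g_{k+1})|\le\eta$ for all $t\in[0,1]$.*

*Define*
$$
\omega(u,y)=\zeta\Big(\sum_k\chi_k(u)g_k(y)\Big),\qquad
v(u,y)=\frac{\omega(u,y)-\mathbb E\omega(u,\cdot)}{1+\eta}.
$$
*Then (5) holds, and (8) holds along every path.*

*Proof.* We have $|\omega|=1$, and (P2) gives $|\mathbb E\omega|\le\eta$. This proves the bounds on $\|v\|$. The Lipschitz constant of $v$ in $u$ is at most $2\cdot4\cdot4/\Lambda=\kappa$.

If $u\ge u_n$, each of the at most two active functions $g_k$ changes by at most $\kappa/8$ between $Y_1$ and $Y_{n+1}$. This proves (8). ∎

### 5.2 Proof of Theorem 2

Let $p=L/(1+\delta)$ and choose $K\in(p,L)$. Choose $\ell,\eta>0$ so small that $Ka^2-\ell>p$ and $K+\ell<L$, with $a$ as in Lemma 6. Then choose $\kappa$ satisfying (7) and $\ell+K(1+\kappa)\le L$. Set $h(x)=-\ell x$. For the given learning rates,
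$$
u_n=pB\log n+O(1),\qquad N_k=O\big(e^{k\Lambda/(pB)}\big).
$$

**The functions $g_k$.** Under $\nu$, the digits $y_j$ are independent fair bits. A transition increases each digit's index by one and inserts a new digit $y_0$.

Put $R=16/\eta$ and $m_k=\lceil8N_k/\kappa\rceil$. Choose an odd integer $l_k\in[R^4m_k,R^4m_k+2]$. Let $o_0=0$ and $o_{k+1}=o_k+m_k+l_k$. Define
$$
g_k(y)=\frac1{m_k}\sum_{j=o_k}^{o_k+m_k-1}\operatorname{maj}(y_j,\dots,y_{j+l_k-1}),
$$
where $\operatorname{maj}$ is the majority bit. A transition removes one summand and adds one. Thus $g_k$ changes by at most $1/m_k$, which is (P1).

To verify (P2), fix $k$ and let $\Sigma_j=\sum_{i=j}^{j+l_k-1}(2y_i-1)$. For $o_k\le j<o_k+m_k$, the difference $\Sigma_j-\Sigma_{o_k}$ has variance at most $2m_k$. Every value of $\Sigma_{o_k}$ has probability at most $l_k^{-1/2}$. The two majorities therefore differ with probability at most
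$$
\Pr\big(|\Sigma_{o_k}|\le R\sqrt{m_k}\big)+\Pr\big(|\Sigma_j-\Sigma_{o_k}|>R\sqrt{m_k}\big)
\le\frac2R+\frac2{R^2}\le\frac4R .
$$
So $g_k$ is within $4/R$ in $L^1(\nu)$ of a fair bit, and $|\mathbb E\zeta(g_k)|\le16/R=\eta$. Different $g_k$ use disjoint digits and are independent. This proves (P2).

Lemmas 5 and 6 now give $\log(1+\|x_n\|)\ge pB\log n-O(1)$ along every path.

**The averaging exponent.** For $\|x\|\le1$, the function $H_c(x,\cdot)$ involves only those $g_k$ with $k<1+\log(1+c)/\Lambda$. It thus depends only on the first $J(c)=O(c^{1/(pB)})$ digits.

For each $f$ in Lemma 1, the variables $f(Y_i)$ and $f(Y_j)$ are then independent when $|i-j|\ge J(c)$. Hence $\operatorname{Var}\bar f_m\le2M^2J(c)/m$. It follows that $\tau(c,\epsilon)=O(J(c))$ for each $\epsilon$, and
$$\vartheta\le\frac1{pB}=\frac{1+\delta}{BL}.\qquad∎$$

### 5.3 Proof of Theorem 3

**Lemma 7.** *Under condition 3, for every $\epsilon>0$ there is an $\epsilon'>0$ such that*
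$$\|g\|_\infty\le1,\quad\|Pg-g\|_\infty\le\epsilon'\quad\Longrightarrow\quad\mathbb E|g-\mathbb Eg|\le\epsilon .$$

See Appendix B.4 for the proof.

**Condition 3 implies condition 1.** Let $|f|\le1$ and $\mathbb Ef=0$. The function $f_j=j^{-1}\sum_{i=0}^{j-1}P^if$ has mean zero and satisfies $\|Pf_j-f_j\|_\infty\le2/j$. By Lemma 7, $\mathbb E|f_j|\to0$ uniformly in $f$. Expanding the square gives
$$
\mathbb E\bar f_m^{\,2}\le\frac2{m^2}\sum_{j=1}^mj\,\mathbb E[ff_j]\le\frac2{m^2}\sum_{j=1}^mj\,\mathbb E|f_j|\longrightarrow0
$$
uniformly in $f$. Lemma 1 now gives $\sup_c\tau(c,\epsilon)<\infty$. Thus $\vartheta=0$, and Theorem 1 applies.

**Condition 3 implies condition 2.** Let $Q=(I+P)/2$ and $|f|\le1$. The binomial expansion of $Q^n$ gives
$$\|(P-I)Q^nf\|_\infty\le2^{1-n}\max_j\binom nj\to0 .$$
By Lemma 7, $\mathbb E|Q^nf-\mathbb Ef|\to0$ uniformly in $f$, which implies strong mixing.

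**Condition 2 implies condition 3.** Stationarity and a union bound give
$$\int_AQ^n(y,A^c)\,\nu(dy)\le n\Pr(Y_1\in A,Y_2\notin A).$$
If $\Phi(q)=0$, the mixing coefficient is therefore at least $q(1-q)$ for every $n$. The same argument applies with $P$ in place of $Q$.

**The counterexample.** Suppose $\Phi(q)=0$, and let $h$ be given. Take $a=q/\sqrt2$, $p=1/\alpha(0)$, $K>(p+\ell)/a^2$, and $\kappa$ as in (7). This fixes the numbers $N_k$. Choose sets $A_k$ with
$$
q\le\nu(A_k)\le1-q,\qquad\Pr(Y_1\in A_k,Y_2\notin A_k)\le\delta2^{-k-2}/N_k .
$$
In stationarity, entering and leaving a set are equally likely. So with probability at least $1-\delta$, simultaneously for all $k\ge0$, the value $1_{A_k}(Y_n)$ is constant for $1\le n\le N_k+1$.

With orthonormal vectors $\mathbf e_0,\mathbf e_1$, define
$$
v(u,y)=\frac1{\sqrt2}\sum_k\chi_k(u)\big(1_{A_k}(y)-\nu(A_k)\big)\,\mathbf e_{k\bmod2}.
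$$
The active terms are orthogonal and one has $\chi_k(u)=1$, so (5) holds. On the event above, (8) holds. Lemma 5 gives divergence for every $x_0$. In particular, condition 1 fails. ∎

**Harris chains.** The lazy version of a positive Harris chain converges in total variation, so condition 2 holds. Moreover, the set of regular paths is shift invariant. Indeed, a shift changes $D_n(c)$ by at most $(W(Y_1)+W(Y_{n+1}))/n$, which tends to zero under (R1).

The probability of regularity is thus a bounded harmonic function of the initial state. Such functions are constant for Harris chains (Meyn and Tweedie, 2009, Section 17.1). Stability therefore holds from every initial state, as claimed in Remark 2.

## 6 Applications in Reinforcement Learning

### 6.1 Eligibility Trace Chains

Consider a finite MDP with transition function $p(s'|s,a)$, discount $\gamma\in[0,1)$, and features $\phi$. The behavior policy $\mu$ is strictly positive and induces an irreducible state chain with stationary distribution $d_\mu$. Let $\rho(s,a)$ be the importance sampling ratio of the target policy, let $\rho_t=\rho(S_t,A_t)$, and fix $\lambda\in[0,1]$.

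TD($\lambda$) and GTD($\lambda$) use the trace $z_t=e_t$, where
$$e_{t+1}=\gamma\lambda\rho_te_t+\phi(S_{t+1}).$$
ETD($\lambda$), with interest function $i$, uses $z_t=(F_t,e_t)$, where
$$
F_{t+1}=\gamma\rho_tF_t+i(S_{t+1}),\qquad
e_{t+1}=\gamma\lambda\rho_te_t+\big(\lambda i(S_{t+1})+(1-\lambda)F_{t+1}\big)\phi(S_{t+1}).
$$
In both cases, the *trace chain* is $Y_{t+1}=(S_t,A_t,S_{t+1},z_t)$, and
$$
z_{t+1}=T_{S_t,A_t,S_{t+1}}z_t,\qquad T_{s,a,s'}z=\rho(s,a)\Gamma(s')z+b(s'). \tag{9}
$$
Here $\Gamma(s)$ is lower triangular with diagonal entries in $\{\gamma,\gamma\lambda\}$.

Direct multiplication shows that a product of $l$ such matrices has norm at most $C\gamma^l$. Products of consecutive ratios have conditional mean one. The linear part $\Pi_{t,l}$ of the map $z_t\mapsto z_{t+l}$ therefore satisfies
$$
\mathbb E\big[\|\Pi_{t,l}\|\mid S_t,z_t\big]\le C\gamma^l. \tag{10}
$$
By Borel–Cantelli, $\|\Pi_{0,l}\|=O(q^l)$ almost surely for each $q\in(\gamma,1)$.

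**Lemma 8** (Yu, 2012, 2015; see Liu, Chen, and Zhang, 2025, Section 5). *The trace chain has a unique invariant probability measure. Every function that is Lipschitz in $z$ is integrable and obeys the strong law of large numbers from every initial condition.*

In particular, Assumption 1 holds.

### 6.2 Divergence on Every Nondegenerate Trace Chain

Call a trace chain *nondegenerate* if $\gamma$, $\lambda$, and all $\rho(s,a)$ are positive, and the stationary trace $z_t$ is not almost surely a function of $S_t$. The on-policy case $\rho\equiv1$ is allowed.

Some restriction of this kind is necessary. If a ratio vanishes, or if the trace is a function of the state, the stationary chain lives on a countable irreducible class. Theorem 3 then gives stability.

**Theorem 4.** *Fix a nondegenerate trace chain, $d\ge2$, learning rates satisfying Assumption 2, and a Lipschitz function $h:\mathbb R^d\to\mathbb R^d$. There is an $H$ such that:*

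- *its mean is $h$, and it satisfies Assumption 3 with constant $L(y)$;*
- *for each $x$, the function $H(x,\cdot)$ is bounded and Lipschitz in the trace;*
- *$\|x_n\|\to\infty$ for every $x_0$, every initial trace, and every sequence of states and actions.*

Take $h(x)=-x$ and $\alpha(n)=B/(n+B')$. By Lemma 8, the law of large numbers required by Liu, Chen, and Zhang holds for every $x$ and every initial condition. Setting $H_\infty(x,y)=-x$, every hypothesis of their main theorem holds except their Assumption 3. That assumption is thus indispensable on the chains for which their theorem was developed. Their conclusions about GTD($\lambda$) and ETD($\lambda$) are unaffected, since affine updates satisfy it.

The proof uses two lemmas, proved in Appendices B.5 and B.6.

**Lemma 9.** *The stationary trace of a nondegenerate trace chain has no atoms.*

**Lemma 10.** *Let $\mathcal T$ be a finite set of invertible affine maps of $\mathbb R^D$ that generates a solvable group. Let $\mathbb E$ denote expectation under an atomless law on $\mathbb R^D$. Fix $\epsilon>0$ and finitely many complex measurable functions $f$ with $|f|\le1$. There are a Lipschitz function $g:\mathbb R^D\to[0,1]$ and a Borel set $E$ such that*
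$$
\sup_{z\in\mathbb R^D,\,T\in\mathcal T}|g(Tz)-g(z)|\le\epsilon,\qquad
\mathbb E|g-1_E|\le\epsilon,\qquad
\max_f|\mathbb E[(1-2\cdot1_E)f]|\le\epsilon .
$$

*Proof of Theorem 4.* Take $\eta=1/2$, so that $a=1/3$ in Lemma 6. Take $p=1/\alpha(0)$, $K>9(p+\ell)$, and $\kappa$ as in (7). The maps (9) are invertible and have lower triangular linear parts, so they generate a solvable group. By Lemma 9, Lemma 10 applies to the stationary trace.

Put $\epsilon_0=1/28$ and $g_{-1}=0$. Given $g_{k-1}$, obtain $g_k$ and $E_k$ from Lemma 10 with
$$
\epsilon=\min\{\epsilon_0,\kappa/(8N_k)\},\qquad f=\zeta(tg_{k-1}),\quad t\in\{0,\epsilon_0,2\epsilon_0,\dots,1\}.
$$
Then (P1) holds. Since $\zeta(1_E)=1-2\cdot1_E$ and $\zeta$ is $4$-Lipschitz, every $t\in[0,1]$ satisfies
$$
|\mathbb E\zeta(tg_{k-1}+g_k)|\le\epsilon_0+4\epsilon_0+4\epsilon_0=9\epsilon_0 .
$$
In particular, $|\mathbb E\zeta(g_k)|\le9\epsilon_0$ for every $k\ge0$. Next, use the identity
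$$
\zeta(t1_E)=\frac{1+\zeta(t)}2+(1-2\cdot1_E)\frac{1-\zeta(t)}2 .
$$
For $k\ge1$, it gives
$$|\mathbb E\zeta(g_{k-1}+tg_k)|\le9\epsilon_0+\epsilon_0+4\epsilon_0=\eta .$$
So (P2) holds, and Lemmas 5 and 6 give divergence. For fixed $x$, formula (6) involves at most two of the Lipschitz functions $g_k$. Hence $H(x,\cdot)$ is bounded and Lipschitz. ∎

### 6.3 A Sharp Replacement for the Scaling Limit

On trace chains, (SL) can be replaced by a bound on the sensitivity of the update to the trace.

**Theorem 5.** *Consider any trace chain, and let Assumptions 2–4 hold with $L(y)$ Lipschitz in $z$. Suppose that, for some $C,\sigma>0$,*
$$
\|H(x,(s,a,s',z))-H(x,(s,a,s',z'))\|\le\exp\big(C(1+\|x\|)^\sigma\big)\|z-z'\|. \tag{11}
$$
*If $\sigma B\bar L<1$, the iterates are stable for every $x_0$, $S_0$, and $z_0$. For $d\ge2$, the constant $1$ cannot be increased.*

*Proof.* **Stationary start.** Extend the chain to negative times. Let $f$ be one of the functions in Lemma 1. It is bounded by $M$ and has Lipschitz constant at most $\exp(C(1+c)^\sigma)$ in $z$.

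Let $\tilde f_t$ be $f(Y_{t+1})$ computed with the trace reset to zero at time $t-l$. By (10) and $\mathbb E\|z_0\|<\infty$, taking $l=\lceil C'c^\sigma\rceil$ with $C'$ large gives
$$\mathbb E|f(Y_{t+1})-\tilde f_t|\le1/c .$$

Now $\tilde f_t$ is a function of $X_{t-l},\dots,X_t$, where $X_t=(S_t,A_t,S_{t+1})$. On its support, $X_t$ is a finite irreducible chain, with kernel $P_X$. For $j>l$,
$$
\operatorname{Cov}(\tilde f_0,\tilde f_j)=\mathbb E\big[\tilde f_0\,(P_X^{j-l}\psi)(X_0)\big],\qquad
\psi(\cdot)=\mathbb E[\tilde f_l\mid X_0=\cdot\,]-\mathbb E\tilde f_l .
$$
Since $\psi$ has mean zero, $\psi=(I-P_X)\hat\psi$ with $\|\hat\psi\|_\infty=O(M)$. The covariances at lags above $l$ thus telescope, and $\operatorname{Var}\sum_{t<m}\tilde f_t=O(M^2lm)$. Consequently,
$$\mathbb E|\bar f_m-\mathbb Ef|\le2/c+O\big(M\sqrt{l/m}\big).$$
Lemma 1 gives $\vartheta\le\sigma$. Choose $\beta>\sigma$ with $\beta B\bar L<1$. By Lemma 2, the stationary path is almost surely regular.

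**Arbitrary start.** Condition on the desired value of $S_0$, which has positive probability. Run a second trace $z'_t$ from the desired initial value, using the same states and actions. Almost surely $\|z_t-z_t'\|=O(q^t)$ for some $q<1$. Since $L$ and $H(0,\cdot)$ are Lipschitz in $z$, (R1) passes to the second path.

Mark quantities on that path by primes. Splitting the sum in (2) at $l=\lceil C''c^\sigma\rceil$, with $C''$ large, gives
$$
n|D_n(c)-D_n'(c)|\le\sum_{i\le l}\big(W(Y_i)+W(Y_i')\big)+O\big(e^{C(1+c)^\sigma}q^l\big)=O(c^\sigma)
$$
uniformly in $n$. Since $\beta>\sigma$, (R2) also passes to the second path. Section 4.2 gives stability.

**Sharpness.** The chain of Theorem 2 is the on-policy trace for independent uniform states with features $0$ and $1$, and $\gamma\lambda=1/3$. Points of $\mathcal C$ that differ among their first $J$ digits are at distance at least $3^{-J}$. Thus $g_k$ is $3^{o_{k+1}}$-Lipschitz on $\mathcal C$. Extend it to a $[0,1]$-valued function on $\mathbb R$ with the same constant.

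The resulting $H$ satisfies (11) with $\sigma=(1+\delta)/(BL)$. It diverges from $x_0=0$ whenever $z_0\in\mathcal C$. ∎

## 7 Conclusion

A law of large numbers at each point does not suffice for the Borkar–Meyn criterion. Stability is guaranteed when the averaging exponent is below $1/(B\bar L)$, and no larger threshold is valid. In dimension at least two, the criterion holds without any such condition exactly when the lazy chain is strongly mixing. Every nondegenerate eligibility trace chain falls outside this class.

We have not settled the boundary case $\vartheta B\bar L=1$, the characterization in dimension one, or the characterization for learning rates that decay more slowly than $1/n$.

## Appendix A. Mathematical Background

**Theorem A.1 (Maximal ergodic inequality).** *If $Z_0,Z_1,\dots$ is stationary and nonnegative, then for $t>0$,*
$$\Pr\Big(\sup_n\frac1n\sum_{j<n}Z_j>t\Big)\le\frac{\mathbb EZ_0}t .$$

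**Theorem A.2** (Borkar, 2009, Corollary 3.3). *If $h$ is Lipschitz and satisfies Assumption 4, there are $T>0$ and $c_*\ge1$ with the following property. For $c\ge c_*$, every solution of $\dot z=h_c(z)$ with $\|z(0)\|\le1$ satisfies $\|z(t)\|\le1/4$ on $[T,T+1]$.*

**Theorem A.3** (amenability of solvable groups; Følner, 1955). *For every finite subset $\mathcal T$ of a solvable group and every $\epsilon>0$, the group has a finite nonempty subset $\mathcal F$ with $|\mathcal FT\,\triangle\,\mathcal F|\le\epsilon|\mathcal F|$ for all $T\in\mathcal T$.*

**Theorem A.4 (Summation by parts).** *Let $\alpha$ be positive and nonincreasing. If $s_j=\xi_1+\dots+\xi_j$ satisfies $\|s_j\|\le\epsilon j$ for all $j\ge m\ge1$, then for $n>m$,*
$$
\Big\|\sum_{i=m}^{n-1}\alpha(i)\xi_{i+1}\Big\|\le\epsilon\Big(2m\alpha(m)+\sum_{i=m}^{n-1}\alpha(i)\Big).
$$

*Proof.* The sum equals
$$\alpha(n-1)s_n-\alpha(m)s_m+\sum_{j=m+1}^{n-1}\big(\alpha(j-1)-\alpha(j)\big)s_j .$$
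Bound each $\|s_j\|$ by $\epsilon j$ and collect terms. ∎

## Appendix B. Technical Proofs

### B.1 Proof of Lemma 2

The ergodic theorem gives (R1). Fix $\beta'\in(\vartheta,\beta)$. By (3), there are $c_k\ge k$ with $m_k=\tau(c_k,4^{-k})\le c_k^{\beta'}$.

Let $Z_{k,j}$ be $D_{m_k}(c_k)$ computed from $Y_{j+1},\dots,Y_{j+m_k}$. By Theorem A.1 and Borel–Cantelli, almost surely
$$\sup_n\frac1n\sum_{j<n}Z_{k,j}\le2^{-k}\qquad\text{for all large }k.$$

In the sum $\sum_{j<n}m_k^{-1}\sum_{i=j+1}^{j+m_k}G_{c_k}(x,Y_i)$, the index $i$ has weight one when $m_k\le i\le n$. All other weights lie in $[0,1]$ and vanish for $i\ge n+m_k$. With $U_n=\sum_{i\le n}W(Y_i)$, it follows that
$$
D_n(c_k)\le2^{-k}+\frac{U_{m_k}+U_{n+m_k}-U_n}{n}.
$$
For $n\ge c_k^\beta$, we have $m_k/n\le c_k^{\beta'-\beta}\to0$. Since $U_n/n\to w$, the right side tends to zero uniformly over these $n$. ∎

### B.2 Proof of Lemma 3

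For $M\ge1$, put $V(y)=L(y)+\|H(0,y)\|/M$. Then
$$
M+\|x_{i+1}\|\le\big(1+\alpha(i)V(Y_{i+1})\big)(M+\|x_i\|).
$$
By (R1) and Theorem A.4 with weights $1/i$,
$$\sum_{i=1}^{n-1}\frac{V(Y_{i+1})}i=(\mathbb EV+o(1))\log n .$$
Since $V\ge0$ and $\alpha(i)\le(B+o(1))/i$, the upper limit in the lemma is at most $B\,\mathbb EV$. Let $M\to\infty$. ∎

### B.3 Proof of Lemma 4

Take $T$ from Theorem A.2 and put $R=2e^{w(T+2)}$. Write $c=c_k$, $\hat x_i=x_i/c$, and $t(j,j')=\sum_{i=j}^{j'-1}\alpha(i)$. Let $n'$ be the first index with $t(n,n')\ge T$.

Below, $o(1)$ refers to $k\to\infty$, uniformly in the admissible $n$ and $x_n$. Since $\alpha(n)=o(1)$, we have $t(n,n')\le T+1$ for large $k$. Theorem A.4, (R1), and (R2) give, uniformly for $n\le j<j'\le n'$,
$$
\sum_{i=j}^{j'-1}\alpha(i)W(Y_{i+1})=w\,t(j,j')+o(1),\qquad
\sup_{\|x\|\le1}\Big\|\sum_{i=j}^{j'-1}\alpha(i)G_c(x,Y_{i+1})\Big\|=o(1). \tag{12}
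$$

**The iterates stay in the ball.** For $c\ge R$, we have $\|H_c(x,y)\|\le W(y)(\|x\|+1/R)$. So for $n\le i\le n'$ and large $k$,
$$
\|\hat x_i\|+1/R\le(2/R)\,e^{w(T+1)+o(1)}\le1 .
$$

**The accumulated noise vanishes.** Fix $\delta\in(0,1)$. For large $k$, any interval $[n,m)$ with $m\le n'$ splits into at most $(T+2)/\delta$ pieces $[j,j')$ with $t(j,j')\le2\delta$.

On each piece, the first sum in (12) is at most $3w\delta$, and hence $\|\hat x_i-\hat x_j\|\le3w\delta$. Replace $\hat x_i$ by $\hat x_j$ and use the second estimate in (12). This gives
$$
\Big\|\sum_{i=j}^{j'-1}\alpha(i)G_c(\hat x_i,Y_{i+1})\Big\|\le9w^2\delta^2+o(1).
$$
Sum over the pieces, let $k\to\infty$, and then let $\delta\to0$. Uniformly for $n\le m\le n'$, we obtain
$$
\hat x_m=\hat x_n+\sum_{i=n}^{m-1}\alpha(i)h_c(\hat x_i)+o(1).
$$

**The ODE brings the iterates back.** Let $\dot z=h_c(z)$ with $z(0)=\hat x_n$. The field $h_c$ is $\bar L$-Lipschitz and $\|h_c(0)\|\le\|h(0)\|$, so $\dot z$ is uniformly bounded on $[0,T+1]$. The values $z(t(n,m))$ therefore satisfy the preceding recursion with error $O(\alpha(n))$. The discrete Gronwall inequality gives
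$$\|\hat x_{n'}-z(t(n,n'))\|=o(1).$$

Finally, $Rz$ solves the ODE with field $h_{c/R}$ and starts in the unit ball. For large $k$, Theorem A.2 gives $\|\hat x_{n'}\|\le1/(4R)+o(1)\le1/R$. ∎

### B.4 Proof of Lemma 7

Stationarity gives
$$\mathbb E\big(g(Y_1)-g(Y_2)\big)^2=2\mathbb E[g(g-Pg)]\le2\epsilon' .$$
For $A_t=\{g>t\}$ and $q\in(0,1/2)$, definition (4) gives
$$
\nu(A_t)\big(1-\nu(A_t)\big)\le q+\frac{\Pr(Y_1\in A_t,Y_2\notin A_t)}{\Phi(q)} .
$$
Integrate over $t\in[-1,1]$. For independent $Y,Y'\sim\nu$, we get
$$
\mathbb E|g-\mathbb Eg|\le2\mathbb E\big(g(Y)-g(Y')\big)_+\le4q+\frac{2\sqrt{2\epsilon'}}{\Phi(q)} .
$$
Choose $q$ small, and then $\epsilon'$ small. ∎

### B.5 Proof of Lemma 9

Put $r(s,z)=\Pr(z_t=z\mid S_t=s)$ in stationarity. Then
$$
r(s',z')=\sum_{s,a}\frac{d_\mu(s)\mu(a|s)p(s'|s,a)}{d_\mu(s')}\,r\big(s,T_{s,a,s'}^{-1}z'\big),
$$
and the coefficients sum to one.

Suppose there is an atom. Then $r$ attains a positive maximum on a finite set $\mathcal M$. Let $\mathcal M_s$ be its section at $s$. For every possible transition, the displayed identity shows that $T_{s,a,s'}^{-1}$ injects $\mathcal M_{s'}$ into $\mathcal M_s$. By irreducibility, all sections have the same size, so these injections are bijections.

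The process $(S_t,z_t)$ therefore cannot leave $\mathcal M$. By ergodicity, $\mathcal M$ has stationary probability one.

The map $z_0\mapsto z_l$ sends $\mathcal M_{S_0}$ bijectively onto $\mathcal M_{S_l}$, and its linear part tends to zero almost surely. Distinct points of these finitely many finite sets have a positive minimum distance, so each section is a singleton. Then $z_t$ is a function of $S_t$, contrary to nondegeneracy. ∎

### B.6 Proof of Lemma 10

Take $\mathcal F$ from Theorem A.3 for $\mathcal T$ and $\epsilon$. For a small $\xi>0$, apply the theorem again to obtain $\mathcal F'$ with
$$|\mathcal F'R\,\triangle\,\mathcal F'|\le\xi^2|\mathcal F'|\qquad\text{for all }R\in\mathcal F .$$

**A random set.** Partition $\mathbb R^D$ into congruent small cubes $Q$. Let $m_z(Q)$ be the fraction of maps $R'\in\mathcal F'$ with $R'z\in Q$. For independent standard normal variables $Z_Q$, define
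$$
X(z)=\sum_Q\sqrt{m_z(Q)}\,Z_Q,\qquad E=\{z:X(z)>0\}.
$$
Write $\mathbf E$ for expectation over these variables. Each $X(z)$ is standard normal, and for $R\in\mathcal F$,
$$
\mathbf E\big(X(Rz)-X(z)\big)^2\le\sum_Q|m_{Rz}(Q)-m_z(Q)|\le\xi^2 .
$$
Two jointly normal standard variables have different signs with probability equal to their angle in $L^2$ divided by $\pi$. This is at most half their $L^2$ distance. Thus $g^0(z)=|\mathcal F|^{-1}\sum_{R\in\mathcal F}1_E(Rz)$ satisfies
$$\mathbf E\,\mathbb E|g^0-1_E|\le\xi/2 .$$

**Balance.** Let $z,z'$ be independent draws from the atomless law. Since the maps are invertible, the finite sets $\mathcal F'z$ and $\mathcal F'z'$ are almost surely disjoint. Choose the cubes so small that, with probability at least $1-\xi$, no cube meets both sets. For such a pair, $X(z)$ and $X(z')$ are independent and symmetric. Expanding the square gives
$$
\mathbf E\,\big|\mathbb E[(1-2\cdot1_E)f]\big|^2\le\xi
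$$
for each given $f$. For sufficiently small $\xi$, some realization of $E$ therefore satisfies
$$
\mathbb E|g^0-1_E|+\sum_f\big|\mathbb E[(1-2\cdot1_E)f]\big|\le\epsilon/2 .
$$

**Smoothing.** Fix this realization. Bounded Lipschitz functions are dense in $L^1$ of every finite Borel measure on $\mathbb R^D$. Choose a Lipschitz $\psi:\mathbb R^D\to[0,1]$ with
$$\frac1{|\mathcal F|}\sum_{R\in\mathcal F}\mathbb E|\psi(Rz)-1_E(Rz)|\le\epsilon/2,$$
and put $g(z)=|\mathcal F|^{-1}\sum_{R\in\mathcal F}\psi(Rz)$. Then $g$ is Lipschitz and $\mathbb E|g-1_E|\le\epsilon$. For every $z$ and every $T\in\mathcal T$,
$$
|g(Tz)-g(z)|\le\frac{|\mathcal FT\,\triangle\,\mathcal F|}{|\mathcal F|}\le\epsilon .\qquad∎
$$
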